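\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathsf{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\softoh}[1]{\widetilde{O}\left(#1\right)}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\DontPrintSemicolon

\title{Correcting a matrix product by deleting rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Roche's theorem on correcting errors in a
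  matrix product, with one necessary repair to its statement. As in the
  original, the field must have more elements than the product has rows
  or columns. The algorithm is a single loop that decodes the rows with
  few errors and deletes them. Random scaling lets the decoder reject
  the other rows by itself, so there is no separate verification, and
  the proof uses only textbook polynomial and matrix arithmetic.
  The repair is that Roche's cost must be maximized over the submatrices
  of the error matrix. This leaves his fast-multiplication term
  unchanged, and hence his whole bound for dense factors. His
  sparse-multiplication term, as printed, fails for his algorithm, and
  any algorithm achieving it would multiply sparse matrices in time
  softly linear in the input and output.
\end{abstract}

\section{Introduction}

A matrix product computed by an unreliable machine may be wrong in only
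a few places. The test of \citet{Fre79} detects this quickly, and one
would like the repair to be quick as well. \citet{GLL17} showed that $k$
errors in an $n\times n$ product can be corrected in $\softoh{n^2+kn}$
operations. \citet{Roc18} gave a bound that also benefits from sparse
inputs, from fast matrix multiplication, and from errors confined to few
rows and columns.

Our aim is a proof of that result that is easy to check. We treat
Roche's theorem on products (Theorem~7.1 of the February 2018 arXiv
version), and do not discuss its adaptation to inverses.

\subsection{Our results}

\paragraph{Multiplication with errors}
The input is $A\in\F^{m\times\ell}$, $B\in\F^{\ell\times n}$ and
$C\in\F^{m\times n}$, and the output is $E=C-AB$. For a nonzero matrix
$X$, define
\[
  T(X)=\min\left(\frac{tk}{r},\;
  \frac{k\ell}{\min(\ell,r,k/r)^{3-\omega}}\right),
\]
where
\begin{itemize}[nosep]
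\item $t$ counts the nonzero entries of $A$, $B$ and $C$ together;
\item $k=k(X)$ counts the nonzero entries of $X$;
\item $r=r(X)$ is the larger of the numbers of nonzero rows and nonzero
  columns of $X$; and
\item $\omega$ is the exponent of the matrix multiplication routine used.
\end{itemize}
Put $T(0)=0$. We call the two arguments of the minimum the \emph{sparse
term} and the \emph{dense term}. Roche states that $E$ can be found,
with probability at least $1-\epsilon$, in
\begin{equation}\label{eq:roche}
  \softoh{m+\ceil{\log_{\#\F}\tfrac1\epsilon}(n+t)+T(E)}
\end{equation}
field operations. (He writes the sparse term as $k\ceil{t/r}$, which is
within a factor 2 of ours because $r(E)\le t$.)

Theorem~\ref{thm:main} gives the same success probability at a cost of
\begin{equation}\label{eq:ours}
  \softoh{\ceil{\log_{\#\F}\tfrac1\epsilon}\,t+T^*},
  \qquad T^*=\max\{\,T(X) : X\text{ a submatrix of }E\,\}.
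\end{equation}
This cost holds on every run, including the unsuccessful ones.

We do not prove \eqref{eq:roche} for all inputs, because as printed it
is incorrect. Adding many isolated errors makes $k/r$ constant without
making the other errors easier to find. Section~\ref{sec:printed} turns
this into a counterexample. The quantity $T^*$ is the least upper bound
on $T$ that cannot decrease when rows or columns are added to the error
matrix. It gives \eqref{eq:roche} exactly as printed whenever the dense
term is the smaller one, in particular whenever $A$ and $B$ are dense.
It does so too when every row has $O(k/r)$ errors, and when the errors
lie in $O(\sqrt k)$ rows and columns (Corollary~\ref{cor:printed}).

\paragraph{Domains}
We need a finite set $U$ of $q\ge\max(m,n,2)$ nonzero field elements
from which we can sample uniformly, and distinct nonzero elements
$\alpha_1,\ldots,\alpha_{\max(m,n)}$. Roche assumes an element $\theta$
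whose order exceeds the dimensions of the product. Under that assumption
we take $\alpha_j=\theta^j$ and, for finite $\F$, $U=\F\setminus\{0\}$.
Then $q^2\ge\#\F$, so logarithms to the bases $q$ and $\#\F$ differ by at
most a factor 2. Over an infinite field, read $q$ for $\#\F$ in the
bounds above.

\subsection{Related work}

Recovering a sparse product from a linear sketch goes back at least to
\citet{IS09}. From \citet{Roc18} we keep the use of a Vandermonde sketch,
its evaluation by one rectangular product, and the rule of working along
the longer side and doubling a parameter when fewer than half of the rows
are finished. His proof also needs a Freivalds test, the rollback of
wrong corrections, a running guess for $k$, transposed Vandermonde
algorithms, and factorization over a coprime basis to find roots. None of
these is a separate step here. \citet{DHPR19} reuse his subroutines for
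LU factorization.

Correcting a product is equivalent to computing a sparse one, for which
\citet{ABFK24} give an algorithm based on hashing and recursion. The
simplest alternative we know is the randomized algorithm of
\citet{BGGW25}. It doubles a bound on the sparsity of each column and
deletes the finished columns, and we adopt both ideas. It relies on a
Freivalds test and on compressed sensing with explicit expanders.
\citet{Gra26} uses the same expanders to get a deterministic algorithm
when a bound on $k$ is given. These three papers work over any ring, but
their general bounds allow an arbitrarily small loss in the exponent, so
they do not give \eqref{eq:ours}. For a \emph{known} sparsity pattern,
\citet{MR26} peel off sparse rows and columns to recover a matrix from
matrix-vector products. Their parameter, the degeneracy, is within a
constant factor of the largest $k(X)/r(X)$ over submatrices.

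Our decoder is the classical one for Reed--Solomon and Goppa codes
\citep{For65,SKHN75}. Its root finding is the batch trial division of
\citet{Ber02}, applied to polynomials. The idea that randomness can make
sparse interpolation recognize its own success is due to \citet{KL03}.
Lemma~\ref{lem:sound} is a form of it whose failure probability decreases
exponentially in the number of extra coefficients.

\section{Overview}

Starting from $s=1$, the algorithm repeats the following steps until
nothing is left.
\begin{enumerate}[noitemsep]
\item Transpose if necessary, so that there are at least as many rows as
  columns.
\item Encode each row $e$ of the error matrix by the first few terms of
  the power series $\sum_j e_ju_j/(x-\alpha_j)$, with random $u_j$.
\item Output and delete every row whose encoding matches that of a vector
  with at most $s$ nonzero entries.
\item If more than half of the rows remain, double $s$.
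\end{enumerate}

Section~\ref{sec:enc} shows that a false match is unlikely and that the
encodings cost one rectangular product. Section~\ref{sec:dec} finds all
matches in softly linear time. The analysis in Section~\ref{sec:alg}
rests on one observation: $s$ doubles only when the current submatrix has
more than $s/2$ errors per row on average, and that submatrix then pays
for the work.

\section{Notation and preliminaries}

We write $\softoh{g}$ for $O(g\log^{O(1)}g)$, and $\#X$ for the number of
nonzero entries of a matrix or vector $X$. A vector $z$ is
\emph{$s$-sparse} if $\#z\le s$. A submatrix is given by any set of rows
and any set of columns. Matrices are stored as lists of nonzero entries.
Zero tests and random draws count as field operations.

Fix $2\le\omega\le3$ such that $n\times n$ matrices can be multiplied in
$O(n^\omega)$ operations. For real $a,b,c\ge1$ let
\[
  \M(a,b,c)=\frac{abc}{\min(a,b,c)^{3-\omega}}
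  =\max(a^{\omega-2}bc,\;ab^{\omega-2}c,\;abc^{\omega-2}).
\]
This is nondecreasing in each argument, and it is at least
$\max(ab,bc,ac)$. The dense term of $T(X)$ is $\M(r,\ell,k/r)$.

\begin{fact}\label{fact:mat}
  An $a\times\ell$ matrix $A$ can be multiplied by an $\ell\times s$
  matrix in $O(\M(a,\ell,s))$ operations, using square blocks, or in
  $O(s\cdot\#A)$ operations, one nonzero entry of $A$ at a time.
\end{fact}

We also use the standard fast algorithms for polynomials
\citep[Section~5.9 and Chapters~8--11]{GG13}.

\begin{fact}\label{fact:poly}
  Over any field, each of the following takes $\softoh{L}$ operations for
  polynomials of degree at most $L$.
  \begin{enumerate}[label=(\alph*),nosep]
  \item Multiplication, and expansion of $P/Q$ modulo $x^L$ when
    $Q(0)\ne0$.
  \item Evaluation at up to $L$ points.
  \item Pad\'e approximation: given $y$ and $s\le L/2$, find coprime
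    $P,Q$ with $Q$ monic, $Q(0)\neq0$, $\deg P<\deg Q\le s$ and
    $P/Q\equiv y\pmod{x^L}$, or report that there are none. At most one
    such pair exists. (The zero fraction is $0/1$.)
  \end{enumerate}
\end{fact}

\section{Encoding the rows}\label{sec:enc}

Fix positive integers $s$, $\lambda$ and $b\le\max(m,n)$, and put
$L=3s+\lambda$. Draw $u_1,\ldots,u_b$ independently and uniformly from
$U$, and let
\begin{equation}\label{eq:v}
  \vv=\left[\frac{u_1}{x-\alpha_1},\ldots,\frac{u_b}{x-\alpha_b}\right]^T,
\end{equation}
with entries in $\F[x]/(x^L)$. The \emph{encoding} of a row
$z\in\F^{1\times b}$ is $z\vv$.

\begin{lemma}\label{lem:indep}
  Any $L$ or fewer of the series $1/(x-\alpha_j)$ are linearly
  independent over $\F$ modulo $x^L$.
\end{lemma}
\begin{proof}
  A nontrivial combination has a pole, so it equals $P/Q$ with $P\ne0$,
  $\deg P<L$ and $Q(0)\ne0$. Such a $P$ is not divisible by $x^L$.
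\end{proof}

Thus distinct $s$-sparse rows have distinct encodings. The random factors
extend this to an arbitrary row, and that is what makes verification
unnecessary.

\begin{lemma}\label{lem:sound}
  For each $e\in\F^{1\times b}$, the probability that some $s$-sparse
  $z\ne e$ satisfies $z\vv=e\vv$ is at most $q^{-\lambda}$.
\end{lemma}
\begin{proof}
  If $\#e\le2s+\lambda$, then $\#(e-z)\le L$, and Lemma~\ref{lem:indep}
  rules out any such $z$.

  Otherwise fix a set $S$ of $s$ indices. Choose a set $W$ of $s+\lambda$
  indices outside $S$ at which $e$ is nonzero, and condition on the $u_j$
  with $j\notin W$. If $z$ is supported in $S$ and $z\vv=e\vv$, then
  \[
    \sum_{j\in S}\frac{z_ju_j}{x-\alpha_j}
    -\sum_{j\in W}\frac{e_ju_j}{x-\alpha_j}
    \equiv\sum_{j\notin W}\frac{e_ju_j}{x-\alpha_j}\pmod{x^L}.
  \]
  The right side is fixed. The left side has at most $L$ terms, so
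  Lemma~\ref{lem:indep} determines its coefficients, and with them every
  $u_j$ for $j\in W$. Hence such a $z$ exists with probability at most
  $q^{-s-\lambda}$. There are at most $b^s\le q^s$ sets $S$.
\end{proof}

\begin{lemma}\label{lem:enc}
  Let $A\in\F^{a\times\ell}$, $B\in\F^{\ell\times b}$ and
  $C\in\F^{a\times b}$ have at most $t$ nonzero entries in total, where
  $a,b,\ell\le t$. Put $K=\lambda t+\min(st,\M(a,\ell,s))$. Then
  $(a+\ell)L=O(K)$, and $(C-AB)\vv$ can be computed in $\softoh{K}$
  operations.
\end{lemma}
\begin{proof}
  The first claim holds because $a,\ell\le t$ and
  $as,\ell s\le\M(a,\ell,s)$.

  To encode a row with $w$ nonzero entries, add its $w$ fractions along a
  balanced binary tree and expand the sum modulo $x^L$. This takes
  $\softoh{w+L}$ operations, so $B\vv$ and $C\vv$ cost
  $\softoh{t+(a+\ell)L}$. Now regard $B\vv$ as an $\ell\times L$ matrix
  of coefficients. Multiply $A$ by $\lambda$ of its columns using the
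  sparse method of Fact~\ref{fact:mat}, and by the other $3s$ using the
  cheaper of the two methods. This costs $O(K)$.
\end{proof}

\section{Batched decoding}\label{sec:dec}

\begin{lemma}\label{lem:dec}
  Given $y_1,\ldots,y_a\in\F[x]/(x^L)$, we can determine which $y_i$
  encode an $s$-sparse row, and find those rows, in $\softoh{aL+b}$
  operations.
\end{lemma}
\begin{proof}
  Apply Fact~\ref{fact:poly}(c) to each $y_i$, and discard $y_i$ if no
  fraction $P_i/Q_i$ is found. By the uniqueness of this fraction and by
  partial fraction decomposition, $y_i$ encodes an $s$-sparse row $z$
  exactly when $Q_i$ has $\deg Q_i$ distinct roots among the $\alpha_j$.
  In that case
  \[
    z_j=\frac{P_i(\alpha_j)}{u_j\,Q_i'(\alpha_j)}
  \]
  at those roots, and $z_j=0$ elsewhere. Given the roots, all of this
  costs $\softoh{L}$ for each $i$.

  To find the roots, multiply the $Q_i$ together along a balanced binary
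  tree, and hand the points $\alpha_1,\ldots,\alpha_b$ to the top node.
  Each node evaluates its polynomial at the points it receives, and hands
  only the zeros to its children. Leaf $i$ is left with exactly the roots
  of $Q_i$ among the $\alpha_j$. A node below the top receives no more
  points than the degree of its parent, and the degrees on each level sum
  to at most $as$. So the total cost is $\softoh{as+b}$.
\end{proof}

\section{The error correction algorithm}\label{sec:alg}

Before starting, discard each row that is zero in both $A$ and $C$, and
each column that is zero in both $B$ and $C$. These contain no errors.
Also discard each inner index that appears in neither $A$ nor $B$, and
return $C$ if no inner index remains. This takes no field operations and
does not increase $T^*$. We may therefore assume $m,n,\ell\le t$.

In Algorithm~\ref{alg:main}, rows and columns keep their original labels
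through deletions and transpositions.

\begin{algorithm}[htb]
  \caption{\texttt{DeleteRows}$(A,B,C,\epsilon)$\label{alg:main}}
  \KwIn{$A\in\F^{m\times\ell}$, $B\in\F^{\ell\times n}$,
    $C\in\F^{m\times n}$, and $0<\epsilon<1$}
  \KwOut{The nonzero entries of $C-AB$, with probability at least
    $1-\epsilon$}
  \BlankLine
  $s\gets1$;\quad $\lambda\gets\ceil{\log_q(1/\epsilon)}+4$\;
  \While{$C$ has at least one row and at least one column}{
    \lIf{$C$ has more columns than rows}{$(A,B,C)\gets(B^T,A^T,C^T)$}
    Let $a\times b$ be the size of $C$, and draw a fresh $\vv$ as in
      \eqref{eq:v}\;
    $y\gets C\vv-A(B\vv)$ \tcp*{Lemma~\ref{lem:enc}}
    Find all $i$ with $y_i=z_i\vv$ for an $s$-sparse row $z_i$
      \tcp*{Lemma~\ref{lem:dec}}
    For each such $i$, output $z_i$ and delete row $i$ from $A$ and $C$\;
    \lIf{more than $a/2$ rows remain}{$s\gets2s$}
  }
\end{algorithm}

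\begin{theorem}\label{thm:main}
  Suppose we are given distinct nonzero
  $\alpha_1,\ldots,\alpha_{\max(m,n)}\in\F$ and can sample uniformly from
  a set of $q\ge\max(m,n,2)$ nonzero elements of $\F$. Then
  Algorithm~\ref{alg:main} finds $E=C-AB$ with probability at least
  $1-\epsilon$, and on every run it uses
  \[
    \softoh{\ceil{\log_q\tfrac1\epsilon}\,t+T^*}
  \]
  field operations. With a cutoff, it also never uses more than
  $O(\M(m,\ell,n))$.
\end{theorem}
\begin{proof}
  Two things hold regardless of the random choices. The current matrix
  $C-AB$ is a submatrix of $E$, possibly transposed. And each iteration
  deletes all of its $s$-sparse rows.

  \emph{Iterations.} Let $N=\max(m,n,2)$. An iteration that doubles $s$
  has a row with more than $s$ nonzero entries, so $s<N$. Every other
  iteration at least halves the product of the dimensions. Hence there
  are at most $(\log_2N+1)+(2\log_2N+1)\le3N$ iterations, and in
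  particular $O(\log N)$.

  \emph{Correctness.} Each position of $E$ is decided once, when its row
  or column is deleted. At most $3N^2\le q^4$ rows are examined over the
  whole run. Since $\vv$ is fresh in each iteration,
  Lemma~\ref{lem:sound} shows that each examination gives a wrong output
  with probability at most $q^{-\lambda}$. The failure probability is
  thus at most $q^{4-\lambda}\le\epsilon$.

  \emph{Cost.} By Lemmas~\ref{lem:enc} and~\ref{lem:dec}, an iteration
  costs $\softoh{\lambda t+\min(st,\M(a,\ell,s))}$. For $s=1$ this is
  $\softoh{\lambda t}$. For $s>1$, let $X$ be the matrix examined in the
  iteration that doubled $s/2$ to $s$. Say it has $a'$ rows, and write
  $k=k(X)$ and $r=r(X)$. More than $a'/2$ of its rows survived, each with
  more than $s/2$ nonzero entries, and it has at most $a'$ columns. So
  \[
    k>a's/4\qquad\text{and}\qquad a'/2<r\le a'.
  \]
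  The longer side never grows, so $a\le a'<2r$. Also $s<4k/r$. Therefore
  \[
    \min(st,\M(a,\ell,s))\le\min\bigl(4tk/r,\;\M(2r,\ell,4k/r)\bigr)
    \le8\,T(X)\le8\,T^*.
  \]
  Summing over the $O(\log N)$ iterations gives the stated cost.

  For the last claim, stop after $\M(m,\ell,n)$ operations and compute $E$
  directly. This increases the cost by at most a constant factor and does
  not increase the failure probability.
\end{proof}

\begin{cor}\label{cor:printed}
  Let $E\neq0$, $k=k(E)$ and $r=r(E)$, and let $d$ be the maximum of
  $k(X)/r(X)$ over the nonzero submatrices $X$ of $E$. Then $d\le\sqrt k$
  and
  \[
    T^*\le\min\bigl(td,\;\M(r,\ell,k/r)\bigr).
  \]
  Hence $T^*=O(T(E))$, and Theorem~\ref{thm:main} gives
  \eqref{eq:roche}, in each of the following cases:
  \begin{enumerate}[label=(\alph*),nosep]
  \item the dense term of $T(E)$ is the smaller one, as when
    $t\ge r\ell$;
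  \item every row, or every column, of $E$ has $O(k/r)$ nonzero entries;
  \item $r=O(\sqrt k)$.
  \end{enumerate}
\end{cor}
\begin{proof}
  A submatrix with parameters $k',r'$ has $k'\le r'^2$. So
  $k'/r'\le\sqrt{k'}\le\sqrt k$, and its dense term equals
  $\max(k'\ell^{\omega-2},\,\ell k'^{\,\omega-2}r'^{\,3-\omega})$, which
  is nondecreasing in $k'$ and $r'$. This proves the bound on $T^*$ and
  case (a); note that $t\ge r\ell$ gives $tk/r\ge k\ell\ge\M(r,\ell,k/r)$.
  In cases (b) and (c) we have $d=O(k/r)$.
\end{proof}

\section{The sparse term as originally stated}\label{sec:printed}

We finish by showing why the statement needed repair. Nothing above
depends on this section. For simplicity let $\F$ be infinite.

\begin{prop}\label{prop:pad}
  Suppose some algorithm achieves \eqref{eq:roche} on all inputs with
  $\epsilon=1/3$. Then, given $Y$, $Z$ and a bound
  $\mu\ge\#Y+\#Z+\#(YZ)$, one can compute $YZ$ in $\softoh{\mu}$ field
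  operations with probability at least $2/3$. In particular, dense
  $N\times N$ matrices can be multiplied in $\softoh{N^2}$ operations.
\end{prop}
\begin{proof}
  Remove the zero rows of $Y$ and the zero columns of $Z$, and take
  \[
    A=\begin{bmatrix}Y\\0\end{bmatrix},\quad
    B=\begin{bmatrix}Z&0\end{bmatrix},\quad
    C=\begin{bmatrix}0&0\\0&I_\mu\end{bmatrix},\quad\text{so that}\quad
    E=\begin{bmatrix}-YZ&0\\0&I_\mu\end{bmatrix}.
  \]
  Then $m,n,t,k\le2\mu$ and $r\ge\mu$, so $T(E)\le tk/r\le4\mu$.
\end{proof}

We know of no such algorithm. For comparison, \citet{ABFK24} obtain
$O(\mu^{1.346})$ over the integers.

The same input shows that Roche's own algorithm does not achieve
\eqref{eq:roche}. Let $Y$, $Z$ and $YZ$ be $N\times N$ with no zero
entries, let $\mu=3N^2$, and consider a run in which his Freivalds tests
miss no row. In such a run a correction to a row is kept only if it makes
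the whole row correct. Look at the first iteration that corrects a row or
column through the block $-YZ$. The entire block is still wrong at that
point, so the iteration interpolates a polynomial with $N$ terms and uses
at least $N$ evaluation points. To get the evaluations it multiplies a
matrix containing $Y$ or $Z^T$ by a matrix with at least $N$ columns. Its
only other way to finish is to recompute $AB$. With schoolbook
multiplication, which his theorem allows as the case $\omega=3$, either
way costs $\Omega(N^3)$, whereas \eqref{eq:roche} is $\softoh{N^2}$.

The gap in the original argument is that $r$ shrinks from one iteration
to the next, so that $k/r$ can grow. Taking the maximum over submatrices
accounts for this.

\end{document}
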